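# Pareto-Optimal and Group-Strategyproof Lotteries for Sharing Heterogeneous Data Between Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-sharing among competing firms whose datasets differ in content, may overlap, and can be partly hidden. Colin-Mourre, Garrido-Lucero and Loiseau gave a Pareto-optimal and strategyproof contract for the case where only the size of a dataset matters. We show that for heterogeneous data, efficiency and truthfulness cannot be reconciled by a deterministic mechanism, but can be by a lottery. We characterize the Pareto-optimal lotteries: each firm gets the benefit of all the data or of none, and one firm gets it with certainty. We then construct such a lottery under which all firms gain equally, and prove that no coalition can profit by hiding data from truthful rivals. This holds for any number of firms, for firm-specific submodular precision functions, and for a class of market shares that includes the Tullock and logit models. The incentive guarantee is ex post, and we prove that it cannot hold in dominant strategies. Finally, even when only size matters, the lottery makes every firm strictly better off than the deterministic contract unless all sizes coincide. With $m$ firms and shares proportional to precision, the largest improvement is a factor $\Theta(\sqrt m)$.

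## 1 Introduction

A firm that competes through the quality of a predictive model wants its rivals' data and does not want them to have its own. A sharing agreement must therefore be worth joining, and it must induce each member to hand over everything it has. The second requirement is the harder one, because a firm can keep part of its data secret and later combine it with whatever it receives.

Colin-Mourre, Garrido-Lucero and Loiseau (2026) solved this problem when datapoints are interchangeable, all firms have the same concave learning curve, and market shares have the Tullock form. Their contract $H$ multiplies all precisions by the largest feasible common factor. It gives equal gains, it is strategyproof, and no other deterministic contract dominates it. Much of the reason to share, however, is that rivals hold *different* data. Heterogeneous content is the first problem those authors leave open, followed by other market share functions and over-declaration.

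We solve the heterogeneous problem by changing what is rationed. The contract $H$ gives each firm a calibrated amount of data. We give each firm a calibrated probability of receiving all the data.

Other work on exchange between competitors shows how difficult it is to elicit endowments. Brânzei, Orlandi and Yang (2018) consider players who count their new items and subtract the largest count among their rivals. They obtain a truthful and Pareto-efficient mechanism for three players, and for any number of players when partial hiding is excluded. Yang and Kandasamy (2026) study equally valued goods with linear externalities and show that stable pairwise protocols cannot elicit endowments. Tang, Song, Ray Chaudhury and Mehta (2026) allow firm-specific precision and study core stability with known endowments. Tsoy and Konstantinov (2023) study when sharing is profitable under price or quantity competition. Without competition, Bhaskara et al. (2024) exhibit a conflict between welfare and robustness to hiding, and Hakim, Papadimitriou and Yannakakis (2026) analyze one-for-one exchange of identically distributed samples. For ordinary private goods, Postlewaite (1979) proved that every efficient and individually rational rule can be manipulated by withholding.

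**Contributions.**

- We characterize the Pareto-optimal lotteries for arbitrary monotone precision functions (Theorem 3).
- Our main result is an explicit lottery that is Pareto-optimal, individually rational, equal-gain and ex post group-strategyproof for heterogeneous data with diminishing returns (Theorem 5). It needs only $2m$ evaluations of precision. If firms receive access to a trained model instead of raw data, it needs no diminishing returns and also resists fabrication (Theorem 6).
- We show that randomization, the ex post notion of incentives and, for equal gains with raw data, diminishing returns are all necessary (Theorem 7).
- We determine, up to a factor of 8, how much every firm can gain relative to $H$ (Theorem 8). In Tullock markets with a common precision function and no outside option, a second lottery with the same incentive guarantee attains a fraction of the best individually rational welfare that is independent of $m$. The fraction attained by $H$ can tend to zero (Theorem 9).

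**Outline.** Section 2 gives the model and Section 3 describes the Pareto frontier. Section 4 constructs the lotteries and studies incentives. Section 5 compares them with $H$, and Section 6 concludes. All proofs are in Appendices A–C.

## 2 Model

There is a set of firms $F=\{1,\dots,m\}$, with $m\ge2$. Firm $i$ holds a finite nonempty set of datapoints $D_i$, its endowment. Endowments may overlap. We write $\mathbf D=(D_1,\dots,D_m)$ and $D^+=\bigcup_iD_i$.

**Definition 1.** The **precision function** $P_i$ of firm $i$ maps finite nonempty datasets to $(0,1]$ and is nondecreasing under inclusion. We write $p_i=P_i(D_i)$ and $p_i^+=P_i(D^+)$.

Clients choose a firm according to an attraction model (Bell, Keeney and Little, 1975), and then buy with probability equal to that firm's precision.

**Definition 2.** Each firm has a strictly increasing, log-concave **attraction function** $\phi_i:(0,1]\to(0,\infty)$. The outside option has attraction $P_\varnothing\ge0$. At a vector of precisions $x$, the total attraction, the **market share** of $i$ and the **profit** of $i$ are
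$$Z(x)=P_\varnothing+\sum_j\phi_j(x_j),\qquad s_i(x)=\frac{\phi_i(x_i)}{Z(x)},\qquad u_i(x)=s_i(x)\,x_i .$$

A **Tullock market** has $\phi_i(x)=x^r$ for some $r>0$. Logit markets, with $\phi_i(x)=e^{\alpha_i+\beta_ix}$ and $\beta_i>0$, are also covered.

The model of Colin-Mourre et al. (2026), which we call the **size model**, is a Tullock market with disjoint endowments and $P_i(X)=P(|X|)$, where $P:\mathbb R_+\to[0,1]$ is continuous and strictly increasing. Their incentive theorem assumes that $P$ is concave. We use the following weaker condition.

**Definition 3.** Firm $i$ has **diminishing returns** if both $f=P_i$ and $f=\phi_i\circ P_i$ satisfy
$$\frac{f(X'\cup Y)}{f(X')}\le\frac{f(X\cup Y)}{f(X)}\qquad\text{for all datasets }Y\text{ and }\emptyset\ne X\subseteq X'. \tag{1}$$

**Proposition 1.** *If $P_i$ is submodular, then firm $i$ has diminishing returns.*

This includes concave functions of size, sums of concave learning curves over client segments, and coverage functions. Different firms may value the same data differently.

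### 2.1 Contracts and lotteries

**Definition 4.** A **contract** gives each firm a set $R_i\subseteq D^+$, resulting in the precision $x_i=P_i(D_i\cup R_i)$. The **null contract** gives nobody a new datapoint, and the **full contract** gives everybody $D^+$. A **lottery** $\mu$ is a distribution over contracts, with profits $U_i(\mu)=\mathbb E_\mu[u_i(x)]$.

Since $u_i$ is the probability of a sale, $U_i(\mu)$ is the same probability computed before the draw.

**Definition 5.** The **gain** of firm $i$ is $U_i(\mu)/u_i(p)$. A lottery is **individually rational** if all gains are at least $1$, and **equal-gain** if they coincide. It is **Pareto-optimal** if no lottery gives every firm at least as much profit and some firm more.

Only precisions affect profits, so we identify a lottery with a distribution on the box $\prod_i[p_i,p_i^+]$. The results of the next section hold for all finitely supported distributions on this box. They therefore also cover fractional contracts such as $H$.

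## 3 Pareto-optimality

Expected profits are expectations of ratios with a common random denominator. A change of measure removes this denominator. Given $\mu$, let $\nu$ be the distribution with $\nu(x)$ proportional to $\mu(x)/Z(x)$, and put
$$b_i=\mathbb E_\nu[\phi_i(x_i)],\qquad B=P_\varnothing+\sum_jb_j .$$
Then $\mu(x)=\nu(x)Z(x)/B$, and so
$$\mathbb E_\mu[s_i(x)]=\frac{b_i}{B},\qquad U_i(\mu)=\frac{\mathbb E_\nu[x_i\phi_i(x_i)]}{B}. \tag{2}$$
This is a form of the transformation of Charnes and Cooper (1962). A similar substitution is used for randomized assortments by Gallego, Ratliff and Shebalov (2015).

Write $a_i=\phi_i(p_i)$ and $a_i^+=\phi_i(p_i^+)$. A lottery is **all-or-nothing** if $x_i\in\{p_i,p_i^+\}$ almost surely for every $i$.

**Lemma 2.** *There are positive, strictly increasing functions $\pi_i$ on $[a_i,a_i^+]$ such that every lottery satisfies*
$$U_i(\mu)\le\pi_i(b_i)\,\frac{b_i}{B}, \tag{3}$$
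*with equality if and only if $x_i\in\{p_i,p_i^+\}$ almost surely. Every $b\in\prod_i[a_i,a_i^+]$ arises from an all-or-nothing lottery.*

Thus a partial allocation can be replaced by a gamble that leaves all expected market shares unchanged. Rivals lose nothing. The recipient gains, because more of its clients now arrive when its model is good.

**Theorem 3.** *A lottery is Pareto-optimal if and only if it is all-or-nothing and some firm $i$ has $x_i=p_i^+$ almost surely.*

In the size model, the second condition alone characterizes optimality among deterministic contracts (Colin-Mourre et al., 2026, Theorem 2). Theorem 3 shows that a contract which leaves any firm strictly between $p_i$ and $p_i^+$ is dominated by a lottery.

## 4 Equal-gain and share-preserving lotteries

The contract $H$ both equalizes gains and preserves relative market shares. For lotteries these are different requirements, and we give one rule for each.

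**Definition 6.** Fix $\theta\in\{0,1\}$ and set
$$w_i(x)=\phi_i(x)\,x^\theta,\qquad T_i=\frac{w_i(p_i^+)}{w_i(p_i)},\qquad t=\min_jT_j,\qquad q_i=\frac{t-1}{T_i-1},$$
with $q_i=1$ if $T_i=1$. For $S\subseteq F$, let $x^S$ have coordinates $p_i^+$ on $S$ and $p_i$ elsewhere. The **lottery $\Lambda^\theta$** draws a set of winners $S$ with probability proportional to
$$Z(x^S)\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i).$$
Winners receive $D^+$ and the other firms receive nothing.

The lottery depends on the data only through the $2m$ numbers $p_i,p_i^+$. The associated measure $\nu$ consists of independent coins of biases $q_i$, chosen so that
$$\mathbb E_\nu[w_i(x_i)]=t\,w_i(p_i)\qquad\text{for every }i. \tag{4}$$

Since $Z(x^S)=Z(p)+\sum_{j\in S}(a_j^+-a_j)$, the lottery can be sampled in linear time. Toss the independent coins. Then independently select at most one firm, selecting $j$ with probability $q_j(a_j^+-a_j)/B$, and make it a winner whatever its coin shows. This is the device of Midzuno (1952) for sampling in proportion to total size.

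**Proposition 4.** *Both lotteries are Pareto-optimal and individually rational, and all gains exceed $1$ if $p_j<p_j^+$ for every $j$. The lottery $\Lambda^1$ is equal-gain. Under $\Lambda^0$, expected market shares are proportional to the initial ones.*

In particular, $\Lambda^1$ maximizes the smallest gain over all lotteries, as in the proportional bargaining solutions of Kalai (1977).

### 4.1 Strategyproofness

Each firm sends a subset $\hat D_i\subseteq D_i$ to a trusted pool. The pool knows the market parameters and can evaluate precision, but does not know the endowments. A **mechanism** maps the declarations $\hat{\mathbf D}$ to a lottery over contracts with $R_i\subseteq\hat D^+=\bigcup_j\hat D_j$. Firm $i$ keeps what it hid, so its precision is $P_i(D_i\cup R_i)$. We denote its expected profit by $U_i(\hat{\mathbf D}\mid\mathbf D)$. A mechanism has a property from Definition 5 if its lottery has it at every truthful profile.

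**Definition 7.** A mechanism is

- **ex post strategyproof** if $U_i(\mathbf D\mid\mathbf D)\ge U_i(\hat D_i,\mathbf D_{-i}\mid\mathbf D)$ for all $\mathbf D$, $i$ and $\hat D_i$;
- **ex post group-strategyproof** if, at every $\mathbf D$, whenever a coalition deviates from the truthful profile and one member strictly gains, another member strictly loses;
- **strategyproof in dominant strategies** if $U_i(D_i,\hat{\mathbf D}_{-i}\mid\mathbf D)\ge U_i(\hat{\mathbf D}\mid\mathbf D)$ for all $\mathbf D$, $i$ and $\hat{\mathbf D}$.

"Ex post" refers to the rivals' endowments and not to the draw: hiding does not pay even for a firm that knows exactly what the others hold. The third notion is the one satisfied by $H$. It differs from the first because a firm's profit depends directly on the data its rivals have hidden.

We turn $\Lambda^\theta$ into a mechanism by applying it to the declarations, and by choosing the null contract if some declaration is empty. The following is our main result.

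**Theorem 5.** *If all firms have diminishing returns, then $\Lambda^1$ and $\Lambda^0$ are ex post group-strategyproof. In particular, for any number of firms and any submodular precision functions, $\Lambda^1$ is Pareto-optimal, individually rational, equal-gain and ex post group-strategyproof.*

Private endowments therefore cost nothing: a planner who saw all the data could not give every firm a larger gain.

The proof rests on the factor $Z(x^S)$ in Definition 6. When firms hide data, the pool underestimates their contribution to $Z$. It then gives too much weight to draws in which a truthful firm wins, and too little to draws in which the firm that understated its attraction the most wins. That firm ends up with a gain no larger than that of any truthful firm. Under $\Lambda^1$, a profitable deviation would thus be a Pareto improvement, which Theorem 3 excludes.

Diminishing returns only serve to limit what a firm can achieve by combining its prize with hidden data. The pool can instead impose this limit through the form of the prize.

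**Definition 8.** In the **sealed protocol**, a firm may submit anything, including fabricated or corrupted data. For each $i$, the pool measures the precision $\hat p_i$ obtained from $i$'s submission and the precision $\hat p_i^+\ge\hat p_i$ obtained from all submissions. It runs $\Lambda^\theta$ on these numbers and releases no data. A winner may serve its clients with the pooled model in place of its own, and so has precision $\max\{p_i,\hat p_i^+\}$. A loser keeps precision $p_i$.

**Theorem 6.** *Suppose that manipulation creates no information, meaning that all available submissions satisfy $0<\hat p_i\le p_i$ and $\hat p_i^+\le p_i^+$ for every $i$. Then, in the sealed protocol, $\Lambda^1$ and $\Lambda^0$ are ex post group-strategyproof for arbitrary precision functions.*

The hypothesis is natural when $p_i$ and $p_i^+$ are the best precisions attainable from $D_i$ and $D^+$. No concavity is needed, and datasets may be strongly complementary.

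### 4.2 Limits of strategyproofness

Theorem 5 uses randomization, ex post incentives and diminishing returns. Each is needed already with two firms. Call a contract **undominated** if no deterministic contract Pareto-dominates it.

**Theorem 7.** *Fix any Tullock market with two firms.*

*(a) There is a common submodular precision function for which no deterministic mechanism is ex post strategyproof and always selects an undominated contract.*

*(b) In the size model, there is a concave $P$ for which no mechanism is Pareto-optimal and strategyproof in dominant strategies.*

*(c) If endowments may overlap, there is a common precision function, affine in the number of points, for which no mechanism is strategyproof in dominant strategies and draws only undominated contracts.*

*(d) If $P_1$ is strictly increasing and violates (1), there is a submodular $P_2$ for which no mechanism is Pareto-optimal, equal-gain and ex post strategyproof.*

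Part (b) recalls the conflict between ex ante efficiency and strategyproofness in random assignment (Zhou, 1990). Part (c) shows that the dominant-strategy guarantee of $H$ cannot be extended to firms that may have datapoints in common, even with randomization.

## 5 Profits and social welfare

Suppose that firms have a common precision function. Write $p^+$ for its value at $D^+$, and let $\rho=p^+/\max_jp_j$. In the size model, $H$ gives firm $i$ the precision $\rho p_i$. Since $H$ and $\Lambda^1$ are both equal-gain, the ratio $G=U_i(\Lambda^1)/U_i(H)$ does not depend on $i$.

**Theorem 8.** *In the size model, $G\ge1$, with equality only if all endowments have the same size. Let $\gamma=\min\{1,r\}/(r+1)$. If $P$ is concave, then $G\le m^\gamma$. For every $m$ and $r$, some instance with concave $P$ has $G\ge m^\gamma/8$.*

For $r=1$, randomization can thus multiply the profit of *every* firm by a factor of order $\sqrt m$ relative to $H$.

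Social welfare is $\mathrm{SW}(\mu)=\sum_iU_i(\mu)$. When $P_\varnothing=0$, its maximum is $p^+$. This is attained by the full contract, which need not be individually rational.

**Theorem 9.** *In a Tullock market with $P_\varnothing=0$ and any common precision function,*
$$\mathrm{SW}(\Lambda^0)\ge(1-\rho^{-r})\,p^+\qquad\text{and}\qquad \mathrm{SW}(\Lambda^0)\ge\Big(\frac r{r+1}\Big)^2\mathrm{SW}(\mu)$$
*for every individually rational lottery $\mu$. For each $r$, there is a sequence of concave size instances on which $\mathrm{SW}(\Lambda^0)/p^+\to1$ and $\mathrm{SW}(H)/p^+\to0$.*

The table evaluates (2) for $r=1$, $P_\varnothing=0$ and precision proportional to size. One firm holds $k$ points and $M$ other firms hold one point each.

| $(k,M)$ | Gain under $H$ | Gain under $\Lambda^1$ | $\mathrm{SW}(H)/p^+$ | $\mathrm{SW}(\Lambda^1)/p^+$ | $\mathrm{SW}(\Lambda^0)/p^+$ |
|---|---|---|---|---|---|
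| $(10,10)$ | 2 | 2.55 | 55.0% | 70.0% | 77.5% |
| $(10,100)$ | 11 | 41.8 | 18.2% | 69.2% | 92.6% |
| $(100,10^4)$ | 101 | 3412 | 2.0% | 66.9% | 99.0% |

## 6 Conclusions

Competitors can share heterogeneous data efficiently and truthfully without payments. Under diminishing returns, a lottery computed from two numbers per firm reaches the Pareto frontier, equalizes gains and resists hiding by any coalition. Deterministic mechanisms cannot do this in general.

The result has several **limitations**. First, individual rationality holds in expectation. A firm that loses the draw can be worse off than without sharing, so firms must commit beforehand. Theorem 3 shows that all-or-nothing outcomes are the price of full efficiency. Second, the pool must measure precision exactly and know the market parameters, whereas $H$ does not depend on $r$ or $P_\varnothing$. Third, our coalitions coordinate their declarations but do not trade data or money outside the pool. With separate exchanges, stable outcomes need not exist in a closely related model (Tang et al., 2026). Finally, Section 5 describes extremal instances, and the gains on real datasets remain to be measured.

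## A Proofs of Sections 2 and 3

**Proof of Proposition 1.** Let $h$ be $\log$ or $\log\phi_i$. In both cases $h$ is increasing and concave. Put $\delta=P_i(X\cup Y)-P_i(X)$ and $\delta'=P_i(X'\cup Y)-P_i(X')$. Submodularity and monotonicity give $\delta\ge\delta'\ge0$ and $P_i(X)\le P_i(X')$. Hence
$$h(P_i(X')+\delta')-h(P_i(X'))\le h(P_i(X)+\delta')-h(P_i(X))\le h(P_i(X)+\delta)-h(P_i(X)).$$
Exponentiating gives (1). ∎

**Proof of Lemma 2.** Let $\kappa_i=(p_i^+-p_i)/(1/a_i-1/a_i^+)$ if $p_i<p_i^+$, and $\kappa_i=1$ otherwise. Define
$$\pi_i(b)=p_i+\kappa_i\Big(\frac1{a_i}-\frac1b\Big).$$
This function is strictly increasing, with $\pi_i(a_i)=p_i$ and $\pi_i(a_i^+)=p_i^+$.

The function $-\log\phi_i$ is convex and injective, so its exponential $1/\phi_i$ is strictly convex. Therefore $x\mapsto\pi_i(\phi_i(x))-x$ is strictly concave, and it vanishes at $p_i$ and $p_i^+$. It follows that
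$$x\,\phi_i(x)\le\phi_i(x)\,\pi_i(\phi_i(x))\qquad\text{on }[p_i,p_i^+],$$
with equality exactly at the endpoints. Since $b\mapsto b\,\pi_i(b)$ is affine, taking expectations under $\nu$ and using (2) gives (3). The equality case follows because $\mu$ and $\nu$ have the same support.

Given $b$, let $\nu$ choose independently for each firm between $D^+$ and nothing, with probabilities such that $\mathbb E_\nu[\phi_i(x_i)]=b_i$. Then $\mu=\nu Z/B$ is the required lottery. ∎

**Proof of Theorem 3.**

*Part 1: the conditions are necessary.* If $\mu$ is not all-or-nothing, then by Lemma 2 an all-or-nothing lottery with the same vector $b$ dominates it.

If no firm has $x_i=p_i^+$ almost surely, then $b_i<a_i^+$ for all $i$. For small $\varepsilon>0$, the vector $(1+\varepsilon)b$ therefore arises from an all-or-nothing lottery. This scaling does not decrease any $b_i/B$ and strictly increases every $\pi_i(b_i)$, so the new lottery dominates $\mu$.

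*Part 2: the conditions are sufficient.* Let $\mu$ satisfy both conditions, and suppose that $U_i(\mu')\ge U_i(\mu)$ for all $i$. Let $b'$ and $B'$ correspond to $\mu'$, and put $\beta=B'/B$. By Lemma 2,
$$\pi_i(b_i')\,b_i'\ge\beta\,\pi_i(b_i)\,b_i\qquad\text{for all }i. \tag{5}$$
Some firm has $b_i=a_i^+\ge b_i'$, so $\beta\le1$.

We claim that $b_i'\ge\beta b_i$ for every $i$, with equality only if $b_i'=b_i$. If $b_i'\ge b_i$, this follows from $\beta\le1$. If $b_i'<b_i$, then $\pi_i(b_i')<\pi_i(b_i)$, and (5) gives $b_i'>\beta b_i$. Summing,
$$B'=P_\varnothing+\sum_ib_i'\ \ge\ \beta P_\varnothing+\beta\sum_ib_i=B'.$$
Equality holds throughout, so $b'=b$. Lemma 2 now gives $U_i(\mu')\le U_i(\mu)$ for all $i$. ∎

## B Proofs of Section 4

**Proof of Proposition 4.** Both lotteries are all-or-nothing, and a firm minimizing $T_i$ has $q_i=1$. They are thus Pareto-optimal by Theorem 3.

Since $x_i\ge p_i$, we have
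$$\frac{b_i}{a_i}\le\frac{\mathbb E_\nu[x_i\phi_i(x_i)]}{p_ia_i}. \tag{6}$$
By (4), the left side equals $t$ when $\theta=0$, and the right side equals $t$ when $\theta=1$. In both cases $B\le tZ(p)$ and $\mathbb E_\nu[x_i\phi_i(x_i)]\ge tp_ia_i$, so (2) gives $U_i\ge u_i(p)$. If $p_j<p_j^+$ for all $j$, then $t>1$ and all $q_j$ are positive. In that case (6) is strict for every firm, and $U_i>u_i(p)$.

Finally, (2) shows that every gain equals $tZ(p)/B$ when $\theta=1$, and that the expected share of $i$ is $ta_i/B$ when $\theta=0$. ∎

Theorems 5 and 6 follow from one lemma. Suppose that $\Lambda^\theta$ is run on declared numbers $\hat p_j\le\hat p_j^+$. Let $\hat x_j$ equal $\hat p_j^+$ if $j$ wins and $\hat p_j$ otherwise. Let $x_j$ be the true precision of $j$ after the draw.

**Lemma 10.** *Let $C\subseteq F$ be nonempty. Suppose that each $x_j$ depends only on whether $j$ wins, and that in both outcomes:*

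1. *$\hat p_j\le p_j$ and $\hat x_j\le x_j$ for every $j$, with equalities when $j\notin C$;*
2. *$\dfrac{x_j}{p_j}\le\dfrac{\hat x_j}{\hat p_j}$ and $\dfrac{\phi_j(x_j)}{\phi_j(p_j)}\le\dfrac{\phi_j(\hat x_j)}{\phi_j(\hat p_j)}$ for every $j$.*

*Then the minimum over $j\in F$ of*
$$g_j=\frac{\mathbb E[s_j(x)\,x_j^\theta]}{s_j(p)\,p_j^\theta}$$
*is attained by a member of $C$, where the expectation is over the draw.*

**Proof.** Let $\hat t$ and $\hat q_j$ be the parameters computed from the declared numbers, and let $\hat\nu$ be the law of the corresponding independent coins. Write
$$Z=Z(x),\qquad\hat Z=Z(\hat x),\qquad y_j=\frac{w_j(x_j)}{w_j(p_j)},\qquad\hat y_j=\frac{w_j(\hat x_j)}{w_j(\hat p_j)}.$$
The draw has density $\hat Z/\mathbb E_{\hat\nu}[\hat Z]$ with respect to $\hat\nu$. Hence
$$g_j=\frac{Z(p)}{\mathbb E_{\hat\nu}[\hat Z]}\;\mathbb E_{\hat\nu}\Big[y_j\frac{\hat Z}{Z}\Big].$$

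Put $\lambda_j=\phi_j(p_j)/\phi_j(\hat p_j)$. These numbers are at least $1$, and equal $1$ outside $C$. Their maximum $\lambda$ is therefore attained by some $i\in C$. It suffices to prove that, for every $k\notin C$,
$$\mathbb E_{\hat\nu}\Big[(y_i-\hat t)\frac{\hat Z}{Z}\Big]\ \le\ 0\ \le\ \mathbb E_{\hat\nu}\Big[(y_k-\hat t)\frac{\hat Z}{Z}\Big], \tag{7}$$
as this gives $g_i\le g_k$.

By (4), $\hat y_j$ has mean $\hat t$ under $\hat\nu$. For any function $h$ of the coin of $j$, we thus have
$$\mathbb E_{\hat\nu}[(\hat y_j-\hat t)\,h]=\hat q_j(1-\hat q_j)\,\big(\hat y_j(\text{win})-\hat y_j(\text{lose})\big)\big(h(\text{win})-h(\text{lose})\big), \tag{8}$$
where $\hat y_j(\text{win})\ge\hat y_j(\text{lose})$.

*A firm $k\notin C$.* Condition on all coins except that of $k$. This fixes $Y=Z-\phi_k(x_k)$ and $\hat Y=\hat Z-\phi_k(\hat x_k)$. Condition 1 gives $\hat Y\le Y$, $x_k=\hat x_k$ and $y_k=\hat y_k$. Consequently
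$$\frac{\hat Z}{Z}=\frac{\hat Y+\phi_k(\hat x_k)}{Y+\phi_k(\hat x_k)}$$
is at least as large when $k$ wins as when it loses. By (8), the conditional expectation of $(y_k-\hat t)\hat Z/Z$ is nonnegative. This proves the right half of (7).

*The firm $i$.* Condition on all coins except that of $i$. This fixes $Y=Z-\phi_i(x_i)$ and $\hat Y=\hat Z-\phi_i(\hat x_i)$. Condition 2 gives $\phi_j(x_j)\le\lambda_j\phi_j(\hat x_j)\le\lambda\phi_j(\hat x_j)$ for all $j$. Since also $P_\varnothing\le\lambda P_\varnothing$, we obtain
$$Y\le\lambda\hat Y. \tag{9}$$
With $\alpha=\phi_i(x_i)$ and $\eta=(x_i/p_i)^\theta/\phi_i(p_i)$, we can write
$$\frac{y_i-\hat t}{Z}=\frac{\alpha\eta-\hat t}{Y+\alpha}.$$
The right side increases with $\eta$. It also increases with $\alpha$, its derivative being $(\eta Y+\hat t)/(Y+\alpha)^2$. By condition 2,
$$\alpha\le\lambda\phi_i(\hat x_i)\qquad\text{and}\qquad\eta\le(\hat x_i/\hat p_i)^\theta/\phi_i(p_i).$$
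Because $\lambda=\lambda_i$, the product of these two upper bounds is exactly $\hat y_i$. Substituting them and multiplying by $\hat Z$ gives
$$(y_i-\hat t)\frac{\hat Z}{Z}\le(\hat y_i-\hat t)\,\frac{\hat Y+\phi_i(\hat x_i)}{Y+\lambda\phi_i(\hat x_i)}.$$
The derivative of $z\mapsto(\hat Y+z)/(Y+\lambda z)$ has the sign of $Y-\lambda\hat Y$, which is nonpositive by (9). The last fraction is thus no larger when $i$ wins than when it loses. By (8), the right side has nonpositive conditional expectation. This proves the left half of (7). ∎

**Proof of Theorem 5.** Let a nonempty coalition $C$ deviate. If some declaration is empty, the null contract is chosen, and nobody gains by Proposition 4.

Otherwise, the pool uses $\hat p_j=P_j(\hat D_j)$ and $\hat p_j^+=P_j(\hat D^+)$. The true precision is $x_j=P_j(D_j\cup\hat D^+)$ for a winner and $x_j=p_j$ for a loser. Condition 1 of Lemma 10 follows from monotonicity, and from $D_j=\hat D_j\subseteq\hat D^+$ when $j\notin C$. Condition 2 is trivial for a loser. For a winner it is (1) with $X=\hat D_j$, $X'=D_j$ and $Y=\hat D^+$. The lemma therefore applies.

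Let $\mu$ be the truthful lottery, and let $\mu'$ be the distribution of true precisions after the deviation. Both are supported on $\prod_j[p_j,p_j^+]$. Assume that $U_j(\mu')\ge U_j(\mu)$ for all $j\in C$. We show that no firm strictly gains.

*Case $\theta=1$.* Here $g_j$ is the gain of $j$ under $\mu'$. Every member of $C$ has a gain at least equal to the common gain under $\mu$. By Lemma 10, so does every other firm. Since $\mu$ is Pareto-optimal, all profits under $\mu'$ equal those under $\mu$.

*Case $\theta=0$.* The truthful lottery has $b_j=ta_j$, with $t=\min_ja_j^+/a_j$. Let $b'$ and $B'$ correspond to $\mu'$. By (2), $g_j=(Z(p)/B')\cdot b_j'/a_j$. By Lemma 10, $\tau=\min_jb_j'/a_j$ is attained by some $i\in C$. Since $b_j'\le a_j^+$ for all $j$, we have $\tau\le t$. Lemma 2 gives
$$U_i(\mu')\le\pi_i(\tau a_i)\frac{\tau a_i}{B'}\le\pi_i(\tau a_i)\frac{\tau a_i}{P_\varnothing+\tau\sum_ja_j}\le\pi_i(ta_i)\frac{ta_i}{P_\varnothing+t\sum_ja_j}=U_i(\mu).$$
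By assumption, all these inequalities are equalities. The second forces $b_j'=\tau a_j$ for all $j$, and the third forces $\tau=t$. Thus $b'=b$, and Lemma 2 gives $U_j(\mu')\le U_j(\mu)$ for every $j$. ∎

**Proof of Theorem 6.** Truthful submissions produce the same precisions as $\Lambda^\theta$ with raw data. After a deviation by $C$, we have $x_j=\max\{p_j,\hat x_j\}\in[p_j,p_j^+]$ for winners and losers alike.

Condition 1 of Lemma 10 holds, since a truthful firm has $\hat x_j\ge\hat p_j=p_j$. For condition 2, there are two possibilities. If $x_j=p_j$, the left sides equal $1$ and the right sides are at least $1$. If $x_j=\hat x_j$, the inequalities follow from $p_j\ge\hat p_j$. The two cases in the proof of Theorem 5 now apply unchanged. ∎

**Proof of Theorem 7.** We use three observations.

First, with two firms, either form of individual strategyproofness implies individual rationality. Indeed, if a firm declares nothing, its truthful rival receives nothing new and its own precision does not fall.

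Second, $\partial u_i/\partial x_i$ and $-\partial u_i/\partial x_j$, for $j\ne i$, are continuous and positive on $[1/4,1]^2$. They therefore lie between constants $0<c_0\le c_1$. For $d\ge0$, with $x$ and $x+d$ in this square,
$$c_0d_i-c_1d_j\le u_i(x+d)-u_i(x)\le c_1d_i-c_0d_j. \tag{10}$$

Third, $u_1(z,z)=z^{r+1}/(2z^r+P_\varnothing)$ has a positive derivative. The ratio $L=-\partial_1u_1/\partial_2u_1$ at $(1/2,1/2)$ thus exceeds $1$. If the initial precisions are $1/2+O(\varepsilon)$ and increase by $\varepsilon(d_1,d_2)$, the profits change by a fixed positive multiple of
$$\varepsilon\,(Ld_1-d_2,\;Ld_2-d_1)+O(\varepsilon^2). \tag{11}$$

*Part (a).* Take four points $e_1,f_1,e_2,f_2$, with weights
$$\omega(e_1)=\omega(e_2)=1,\qquad\omega(f_2)=2L,\qquad\omega(f_1)=W:=2L^2-\tfrac{L-1}2.$$
For small $\varepsilon>0$, let
$$P(X)=\frac12+\varepsilon\sum_{i=1}^2\max\{\omega(z):z\in X\cap\{e_i,f_i\}\},$$
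where $\max\emptyset=0$. This function is monotone and submodular. Consider endowments $D_i\subseteq\{e_i,f_i\}$. Every contract has $d_1\in\{0,1,2L\}$ and $d_2\in\{0,1,W\}$.

The *small trade* $d=(1,1)$ has first-order payoffs $(L-1,\,L-1)$ in (11). The *large trade* $d=(2L,W)$ has first-order payoffs
$$\Big(\tfrac{L-1}2,\;L(L-1)\big(2L+\tfrac32\big)\Big).$$
Both dominate the null contract. Firm 1 strictly prefers the small trade, and firm 2 the large one. Every other nonzero $d$ violates individual rationality. This is clear when one coordinate is zero. The trade $(2L,1)$ gives firm 2 the payoff $-L$, and $(1,W)$ gives firm 1 the payoff $L-W<0$.

The mechanism must therefore choose the small trade at $(\{e_1\},\{e_2,f_2\})$, the large trade at $(\{e_1,f_1\},\{f_2\})$, and one of the two at $(\{e_1,f_1\},\{e_2,f_2\})$. If it chooses the large trade at this last profile, firm 1 gains by hiding $f_1$. If it chooses the small trade, firm 2 gains by hiding $e_2$.

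*Part (b).* Choose an integer $K>8(c_1/c_0)^3$ and $0<\varepsilon<\min\{1/(2K),\,c_0/(4c_1)\}$. Let $P(n)=n/4$ on $[0,2]$ and $P(n)=1/2+\varepsilon(n-2)$ on $[2,K+2]$. Extend $P$ to a concave, strictly increasing function bounded by $1$. Suppose that a mechanism has both properties.

Fix a set of $K$ points for firm 1, a two-point subset of it, and one other point for firm 2. Consider the truthful profiles of sizes $(n,1)$, for $n\in\{2,K\}$. By Theorem 3, each firm receives all of its rival's data or none. Let $\alpha_n$ and $\beta_n$ be the probabilities that firms 1 and 2 receive it. By the same theorem, one of them equals $1$.

Individual rationality for firm 1 and (10) give $c_1\varepsilon-c_0\beta_n/4\ge0$. Thus $\beta_n\le4c_1\varepsilon/c_0<1$, and so $\alpha_n=1$. Individual rationality for firm 2 then gives $\beta_n\ge c_0\varepsilon/c_1$.

Now let firm 1 hold all $K$ points, and let firm 2 hold a second point which it hides. Whether it declares $n=2$ or $n=K$ points, firm 1 ends with precision $P(K+1)$. The precision of firm 2 rises by $n\varepsilon$ with probability $\beta_n$. By (10), the expected cost of this rise to firm 1 is at least $c_0K\varepsilon\beta_K\ge c_0^2K\varepsilon^2/c_1$ if it is truthful. It is at most $2c_1\varepsilon\beta_2\le8c_1^2\varepsilon^2/c_0$ if it declares two points. By the choice of $K$, hiding is strictly better.

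*Part (c).* Choose $K$ such that
$$\frac{c_0^2}{c_1(c_0+c_1)}\sum_{k=2}^K\frac1k>1. \tag{12}$$
The datapoints consist of a set $V$ of size $K$ and one more point $y$. Let $P(X)=1/2+\varepsilon|X|$. By (11), we can take $\varepsilon$ small enough that $P\le1$ and that a one-for-one trade dominates the null contract at every profile $(X,\{y\})$ with $\emptyset\ne X\subseteq V$.

Suppose that a mechanism has both properties. At declarations $(X,\{y\})$, let $\alpha(X)$ be the probability that firm 1 receives $y$. For $z\in X$, let $\beta_z(X)$ be the probability that firm 2 receives $z$, and put $\beta(X)=\sum_{z\in X}\beta_z(X)$. The null contract is never drawn, so $\alpha(X)+\beta(X)\ge1$. Individual rationality for firm 2 gives $c_1\beta(X)\ge c_0\alpha(X)$. Hence $\beta(X)\ge c_0/(c_0+c_1)$.

Let $|X|\ge2$, and choose $z\in X$ with $\beta_z(X)\ge\beta(X)/|X|$. Suppose that firm 1 holds $X$, while firm 2 holds $\{y\}\cup(X\setminus\{z\})$ and declares $\{y\}$. Let $\delta\in(0,c_1\varepsilon]$ be the increase in firm 1's profit from receiving $y$ when firm 2 receives nothing new.

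By declaring $X\setminus\{z\}$, firm 1 gives its rival nothing new and increases its expected profit by exactly $\alpha(X\setminus\{z\})\,\delta$. By declaring $X$, it increases its expected profit by at most $\alpha(X)\,\delta-c_0\varepsilon\beta_z(X)$. Strategyproofness in dominant strategies therefore requires
$$\alpha(X)-\alpha(X\setminus\{z\})\ge\frac{c_0}{c_1}\,\beta_z(X)\ge\frac{c_0^2}{c_1(c_0+c_1)}\cdot\frac1{|X|}.$$
Start from $X=V$ and remove such points until one remains. Summing these inequalities and using (12) gives $\alpha(V)>1$, a contradiction.

*Part (d).* Choose $\emptyset\ne X\subset X'$ and $Y$ with
$$\sigma':=\frac{P_1(X'\cup Y)}{P_1(X')}>\sigma:=\frac{P_1(X\cup Y)}{P_1(X)}.$$
Replacing $Y$ by $Y\setminus X'$ preserves $\sigma'$ and does not increase $\sigma$. We may thus assume that $Y$ is disjoint from $X'$. It is nonempty because $\sigma'>1$, so strict monotonicity gives $\sigma>1$. Let $P_2$ equal $1$ on sets that meet $X$ and $1/\sigma$ on all other sets. This function is submodular.

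Suppose that a mechanism is Pareto-optimal and equal-gain. At the profile $(X,Y)$, the full contract multiplies both precisions by $\sigma$. It is equal-gain and Pareto-optimal, so the mechanism's lottery yields the same profits. By Part 2 of the proof of Theorem 3, this lottery has $b=a^+$. Almost surely, then, firm 1 receives all of $Y$ and firm 2 reaches precision $1$.

At the true profile $(X',Y)$, firm 1 can therefore obtain the precisions of the full contract by declaring $X$. Its gain is then $(\sigma'/\sigma)^{r+1}>1$ times that of firm 2. If truthfulness gave firm 1 at least this gain, it would give firm 2 the same gain and would Pareto-dominate the full contract. This contradicts Theorem 3, so the deviation is profitable. ∎

## C Proofs of Section 5

Number the firms so that $p_1=\max_jp_j$, and put
$$z_j=\frac{p_j}{p_1},\qquad J=\frac{\sum_jz_j^r}{\sum_jz_j^{r+1}}.$$
Let $I(k,M)$ be a concave size instance in which $P_\varnothing=0$, precision is proportional to size on $[0,k+M]$, one firm holds $k$ points, and $M$ firms hold one point each. In this instance,
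$$\rho=\frac{k+M}{k},\qquad J=\frac{k^{r+1}+kM}{k^{r+1}+M}. \tag{13}$$

**Proof of Theorem 8.** For $\Lambda^1$ we have $t=\rho^{r+1}$, so (4) reads $\mathbb E_\nu[x_j^{r+1}]=(\rho p_j)^{r+1}$. By (2),
$$G=\frac{P_\varnothing+\sum_j(\rho p_j)^r}{P_\varnothing+\sum_jb_j}.$$
Jensen's inequality gives $b_j=\mathbb E_\nu[x_j^r]\le(\rho p_j)^r$. It is strict when $0<q_j<1$, which is the case whenever $p_j<p_1$. This proves the first claim. It also shows that
$$G\le G_0:=\frac{\sum_j(\rho p_j)^r}{\sum_jb_j},$$
with equality if $P_\varnothing=0$.

Since $x_j\in\{p_j,p^+\}$, we have
$$\max\Big\{p_j^r,\ \frac{x_j^{r+1}}{p^+}\Big\}\le x_j^r\le p_j^r+\frac{x_j^{r+1}}{p^+}.$$
Moreover, $\mathbb E_\nu[x_j^{r+1}]/p^+=\rho^rp_j^{r+1}/p_1$. Taking expectations and summing gives $\max\{\rho^{-r},J^{-1}\}\le G_0^{-1}\le\rho^{-r}+J^{-1}$. Therefore
$$\tfrac12\min\{\rho^r,J\}\le G_0\le\min\{\rho^r,J\}. \tag{14}$$

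*Upper bound.* Hölder's inequality and $\sum_jz_j^{r+1}\ge1$ give $J\le m^{1/(r+1)}$. A nonnegative concave $P$ is subadditive, so $\rho\le\sum_jz_j$. Chebyshev's sum inequality then gives $J\le m/\sum_jz_j\le m/\rho$. Since $\min\{\rho^r,m/\rho\}\le m^{r/(r+1)}$, the two bounds on $J$ and (14) give $G\le m^\gamma$.

*Lower bound.* Take $I(k,m-1)$ with $k=\lfloor m^\gamma\rfloor$. Then $k^{r+1}\le m$, and (13) gives $J\ge km/(2m)=k/2$. Since $r(1-\gamma)\ge\gamma$, we also have $\rho^r\ge(m/k)^r\ge m^{\gamma}\ge k$. By (14), $G\ge k/4\ge m^\gamma/8$. ∎

**Proof of Theorem 9.** Since $P_\varnothing=0$, rescaling all precisions rescales all profits by the same factor. We may thus assume that $p^+=1$, so that $p_1=1/\rho$. Write $A=\sum_jp_j^r$, and let $\mathrm{SW}_0=\sum_jp_j^{r+1}/A\le1$ be the welfare without sharing.

For $\Lambda^0$ we have $t=\rho^r$ and $B=tA$. By (4),
$$\mathbb E_\nu[x_j^{r+1}]=p_j^{r+1}+q_j(1-p_j^{r+1})\ge p_j^{r+1}+q_j(1-p_j^r)=p_j^{r+1}+(t-1)p_j^r.$$
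Summing and using (2),
$$\mathrm{SW}(\Lambda^0)\ge p_1^r\,\mathrm{SW}_0+1-p_1^r. \tag{15}$$
This implies the first bound.

Put $c=(r+1)/r$. The derivative of $v\mapsto v^c$ is at most $c$ on $[0,1]$, so
$$x^{r+1}-y^{r+1}\le c\,(x^r-y^r)\qquad\text{for }0\le y\le x\le1. \tag{16}$$
Let $\mu$ be individually rational, let $B$ now correspond to $\mu$, and put $\zeta=A/B$. By (2), $1/B\ge U_1(\mu)\ge p_1^{r+1}/A$, so $\zeta\ge p_1^{r+1}$. By (2) and (16),
$$\mathrm{SW}(\mu)\le\frac{A\,\mathrm{SW}_0+c\,(B-A)}{B}=\zeta\,\mathrm{SW}_0+c\,(1-\zeta).$$
The right side decreases with $\zeta$, because $\mathrm{SW}_0<c$. Using (16) once more and then (15),
$$\mathrm{SW}(\mu)\le p_1^{r+1}\,\mathrm{SW}_0+c\,(1-p_1^{r+1})\le p_1^r\,\mathrm{SW}_0+c^2(1-p_1^r)\le c^2\,\mathrm{SW}(\Lambda^0).$$
This is the second bound.

Finally, $H$ multiplies every profit by $\rho$, so $\mathrm{SW}(H)/p^+=1/J$. On $I(k,\lceil k^{r+1}\rceil)$, equation (13) gives $1/J\le2/k$ and $\rho\ge k^r$. As $k\to\infty$, we obtain $\mathrm{SW}(H)/p^+\to0$, while the first bound gives $\mathrm{SW}(\Lambda^0)/p^+\to1$. ∎
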